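# EXTENSIVE-FORM CORRELATED EQUILIBRIA AT RATE 1/ε, ONE PLAYTHROUGH AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver that touches one playthrough per step must later account for what it skipped. Recent work does this exactly for the average and the discount factors of Monte Carlo counterfactual regret minimization, whose cost guarantee nevertheless remains of order $1/\varepsilon^2$. The known $1/\varepsilon$ guarantees need a number of full traversals that can grow polynomially with the number of information sets. We show that deferred accounting can deliver the fast rate without that factor. Consider a perfect-recall game with any number of players and payoffs in $[-1,1]$, given as an explicit tree with $N$ terminal histories, $n$ sequences, at most $H$ decisions per play and at most $A$ actions per decision. Up to factors polynomial in $H$, $A$ and $\log(N/\varepsilon)$, an $\varepsilon$-extensive-form correlated equilibrium can be computed deterministically in $N/\varepsilon$ operations on real numbers, and with high probability in $N+\sqrt{Nn}/\varepsilon$. The equilibrium is returned as a record from which a mediator samples recommendations. In two-player zero-sum games the same bounds give an explicit $\varepsilon$-Nash equilibrium, and the dependence on $A$ becomes polylogarithmic.

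## 1 INTRODUCTION

The cost of solving a game is the cost of an iteration times the number of iterations, and solvers for imperfect-information games economize on only one of the two. Sampled solvers descended from Monte Carlo counterfactual regret minimization (MCCFR; Lanctot et al., 2009) follow a single playthrough per iteration and need about $n/\varepsilon^2$ playthroughs (Fiegel et al., 2023). Optimistic and proximal methods converge at rate $1/\varepsilon$, but each iteration reads all $N$ terminal histories, and the iteration bound carries a further factor that can be polynomial in $n$ (Anagnostides et al., 2023; Fan et al., 2024).

Anonymous (2026) shows that two operations which appear to need the whole tree do not. The weight an information set owes to the average can be read from the growth of a running sum since its last visit, and the discount factors it missed can be applied in one step. That work leaves the regret updates themselves to sampling. We ask whether those can be deferred too. Can a solver behave as though it traversed the whole tree at every moment, while paying for a terminal history roughly as often as play reaches it?

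We show that it can, in general-sum games and for extensive-form correlated equilibrium (EFCE). Each terminal history contributes to the regret tables continuously, at a provisional rate set at its last visit. The next visit reads exact running sums and settles the difference. Strategies are chosen so that the error from a history is proportional to its probability under current play, and these probabilities sum to one however large the tree is.

Write $\tilde O$ for bounds up to factors polynomial in the depth $H$, the action count $A$ and logarithms. All results assume perfect recall, payoffs in $[-1,1]$, an explicit tree and exact real arithmetic.

- **A deterministic solver.** An $\varepsilon$-EFCE can be computed in time $\tilde O(N/\varepsilon)$ for any number of players (Theorem 1).
- **A faster sampled solver.** Randomized settlement lowers the time to $\tilde O(N+\sqrt{Nn}/\varepsilon)$ with high probability (Theorem 2).
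- **Zero-sum games.** With two players and zero-sum payoffs, both bounds hold for an explicit behavioral $\varepsilon$-Nash equilibrium, with no polynomial factor in $A$ (Corollary 1).

## 2 RELATED WORK

**Deferred updates.** Anonymous (2026) gives the running-sum and discount-replay devices that we build on. Kozuno et al. (2021) also maintain an average policy along sampled trajectories. Lazy-CFR (Zhou et al., 2020) updates an information set once enough reach has accumulated there, and has a $1/\varepsilon^2$ guarantee.

**Correlated equilibria in trees.** EFCE is due to von Stengel & Forges (2008). Farina et al. (2022) compute it by regret minimization, with one learner per trigger and a top-down fixed point. We use that architecture. Anagnostides et al. (2022; 2023) obtain fast rates by combining a logarithmic barrier, nonnegative regrets and the Markov chain tree theorem, and all three ideas appear below. What is new here is that each terminal history runs on its own clock, with barrier weights proportional to the cost of an update. Table 1 compares the bounds. When $n/\varepsilon^2<N$, existing samplers need fewer playthroughs than it takes us to read the tree.

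Table 1: Cost for a fixed number of players, up to $\tilde O$. Here $\mathcal V$ is the largest set of reduced pure strategies of a player, and $\log|\mathcal V|$ can be of order $n$.

| method | solution | cost | deterministic |
|---|---|---|---|
| Fiegel et al. (2023) | zero-sum Nash | $n/\varepsilon^2$ playthroughs | no |
| Song et al. (2022) | EFCE | $n/\varepsilon^2$ playthroughs | no |
| Fan et al. (2024) | zero-sum Nash, coarse correlated | $N\log\lvert\mathcal V\rvert/\varepsilon$ | yes |
| Anagnostides et al. (2023) | EFCE | $N\,\mathrm{poly}(n)/\varepsilon$ | yes |
| Theorem 1 | EFCE | $N/\varepsilon$ | yes |
| Theorem 2 | EFCE | $N+\sqrt{Nn}/\varepsilon$ | no |

**Variance reduction and bilinear games.** Our two bounds have the form of those of Sherman (2017) for box-simplex games and Carmon et al. (2019) for zero-sum matrix games. Remembering a value for each summand comes from SAGA (Defazio et al., 2014), and baselines play a similar role in MCCFR (Schmid et al., 2019). Pulling the iterate toward a remembered point is used by Carmon et al. (2019) and Alacaoglu & Malitsky (2022). The doubling step in Section 6.2 is akin to the device of Lee et al. (2020) for high-probability bandit bounds.

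## 3 BACKGROUND

**Games.** The game has perfect recall, $N$ terminal histories $z$ and payoffs $u_i(z)\in[-1,1]$. From here on, "history" means terminal history. Every internal node has at least two children, and chance probabilities are positive. A play contains at most $H\ge1$ decisions by all players together, each among at most $A$ actions. Chance branching is unrestricted.

A *sequence* is a pair $s=(I,a)$ of an information set and an action. There are $n\le2N$ sequences over all players. We write $I_s=I$, use $\preceq$ for precedence in a player's own tree, and let $J^\uparrow$ be the sequence preceding information set $J$. The last sequence of player $i$ on $z$ is $s_i(z)$. A *realization plan* $x$ gives the product $x(s)$ of the player's own action probabilities up to and including $s$. The contribution of chance and the other players to the probability of $z$ is $\pi_{-i}(z)$.

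**EFCE.** A mediator draws a pure profile and reveals each recommended action when its information set is reached. A player who disobeys receives no further recommendations. The distribution is an $\varepsilon$-EFCE if no player gains more than $\varepsilon$ by deviating.

A pure deviation consists of a set of *triggers* $s=(I,a)$, none preceding another. Each has a pure *continuation* $y$, a plan starting at $I$ that the player adopts on being told $a$ there. Under a profile $x$, a trigger of player $i$ gains

$$G_s(y;x)=\sum_{z\text{ through }I}u_i(z)\pi_{-i}(z)\Big[x(s)\,y(s_i(z))-x(s_i(z))\,\mathbb 1\{s\preceq s_i(z)\}\Big],$$

and the gains of the triggers in a deviation add.

Our solver produces profiles $x^t$ for $t\in[0,T]$. The mediator draws $t$ uniformly and then draws the players' strategies independently from $x^t$. This is an $\varepsilon$-EFCE whenever

$$\mathrm{Reg}:=\sum_s\max\Big\{0,\ \max_y\int_0^TG_s(y;x^t)\,dt\Big\}\le\varepsilon T,\tag{1}$$

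where $s$ ranges over the sequences of all players.

**Cost model.** Arithmetic, comparisons, $\exp$, $\log$ and, for the sampled solver, uniform random reals have unit cost. For accuracy $\varepsilon\in(0,1]$ and failure probability $\beta\in(0,1]$, put

$$D=40H^2A^2,\qquad \eta=\frac1{16D},\qquad \ell=10\log\frac{DN}{\varepsilon\beta},\qquad C=D^5N,\qquad T=\frac{8C\ell}{\varepsilon}.$$

Then $D\ge160$ and $24HT\le e^\ell$. The deterministic solver uses $\beta=1$.

## 4 WHAT THE TABLES STORE

### 4.1 CELLS AND THE STRATEGY THEY DEFINE

Each trigger $s=(I,a)$ owns a *root cell*, also called $s$, and a cell $(s,J,b)$ for every sequence $(J,b)$ of the same player with $J\succeq I$. Cell $k$ holds a *level* $w_k>0$, which measures how much more regret it can absorb. Put $\rho_k=1/w_k$. The trigger's current continuation is

$$q_s(b\mid J)=\frac{\rho_{(s,J,b)}}{\sum_c\rho_{(s,J,c)}},$$

and $q_s(J,b)$ denotes the product of these probabilities from $I$ down to $(J,b)$.

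The profile $x=x(w)$ is defined from the top down. At $J$, let

$$\Lambda_J=\sum_{s\preceq J^\uparrow}\rho_s,\qquad e_c=\sum_{s:\,I_s\prec J}\rho_s\,x(s)\,q_s(J,c).$$

Let $\nu^c$ be the stationary distribution of the chain on the actions of $J$ that moves from $a$ to $b$ at rate $\rho_{(J,a)}q_{(J,a)}(b\mid J)+\Lambda_J\mathbb 1\{b=c\}$. Set $x(J,\cdot)=\sum_c(e_c/\Lambda_J)\,\nu^c$. At a first decision point $\Lambda_J=0$, all the $\nu^c$ coincide, and $x(J,\cdot)$ is that distribution.

**Lemma 1 (Fixed point).** *For every $w>0$, $x(w)$ consists of positive realization plans, and for every sequence $s'=(J,b)$,*

$$\sum_{s:\,I_s\preceq J}\rho_s\,x(s)\,q_s(s')=x(s')\sum_{s\preceq s'}\rho_s.\tag{2}$$

### 4.2 WHAT ONE HISTORY CONTRIBUTES

Let $z$ pass through player $i$'s information set $I$, and let $s=(I,a)$. List $i$'s sequences on $z$ from $I$ onward as $s_j=(J_j,b_j)$, $j=1,\dots,h$, so that $J_1=I$. Define

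$$\begin{aligned}
\gamma_{z,s}&=u_i(z)\pi_{-i}(z)\big[x(s)q_s(s_h)-x(s_h)\mathbb 1\{s=s_1\}\big],\\
\gamma_{z,(s,J_j,b)}&=u_i(z)\pi_{-i}(z)\,x(s)\big[\mathbb 1\{b=b_j\}-q_s(b_j\mid J_j)\big]\prod_{l>j}q_s(b_l\mid J_l).
\end{aligned}\tag{3}$$

The second line is the share of $z$ in a counterfactual regret of the continuation $q_s$ (Zinkevich et al., 2007).

The cells occurring in (3), over all players and triggers, form the *scope* $K_z$. The functions $\gamma_{zk}(w)$ and the probability $P_z(w)$ of $z$ under $x(w)$ depend only on the levels in $K_z$, and can be evaluated in time polynomial in $D$. We have $|K_z|\le D$, and there are at most $Dn$ cells. Put $\gamma_k=\sum_z\gamma_{zk}$.

**Lemma 2 (Regret identities).** *(i) For every $z$, $\sum_{k\in K_z}\gamma_{zk}(w)/w_k=0$. (ii) For a pure continuation $y$, $G_s(y;x(w))=\sum_{k\in K(s,y)}\gamma_k(w)$, where $K(s,y)$ consists of the root cell $s$ and the cells $(s,J,b)$ with $y(J,b)=1$. (iii) $|\gamma_k|\le2$.*

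The cells of a trigger $s$ are joined by *links*. The link at $J\succeq I_s$ has the cells $(s,J,\cdot)$ as its children. Its parent is $(s,J^\uparrow)$, or the root cell if $J=I_s$. One further *root link* has the root cell as its only child and has no parent.

A vector of levels $v$ is *balanced on $K_z$* if every link whose children lie in $K_z$ satisfies

$$\sum_{k\text{ child}}\frac1{v_k}\le\Big(1+\frac1D\Big)\frac1{v_{\rm parent}},\tag{4}$$

with $v_{\rm parent}=1$ for a root link. Write $\|w\|_v=\max_{k\in K_z}|w_k|/v_k$.

**Lemma 3 (A history matters in proportion to its probability).** *Let $v$ be balanced on $K_z$ and put $P=P_z(v)$. If $\|w-v\|_v$ and $\|w'-v\|_v$ are at most $1/(8D)$, then $P\le2P_z(w)$ and, for $k\in K_z$,*

$$|\gamma_{zk}(w)-\gamma_{zk}(w')|\le4D^2v_kP\,\|w-w'\|_v,\tag{5}$$

$$|\gamma_{zk}(w)-\gamma_{zk}(w')-\nabla\gamma_{zk}(w')\cdot(w-w')|\le8D^3v_kP\,\|w-w'\|_v^2.\tag{6}$$

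Counterfactual values omit the player's own reach, yet the full probability $P$ appears on the right. This is why the solver needs no exploration policy.

## 5 REGRET BETWEEN VISITS

Let $N_k$ be the number of histories whose scope contains $k$. Give cell $k$ the weight

$$\mu_k=D^3(N_k+m),$$

where $m=1$ for the deterministic solver and $m=\lceil N/n\rceil$ for the sampled one.

Each history keeps an *anchor* $v_z=(v_{zk})_{k\in K_z}$, the levels it saw at its last visit. Its displacement is the vector $\delta_z$ with entries $w_k/v_{zk}-1$. It is *stale* if $\|\delta_z\|_\infty\ge\eta$.

A *settlement rule* specifies three things: the provisional rate $p_{zk}$ at which $z$ charges regret to $k$, the times at which $z$ is *due* for a visit, and the correction $d_k$ charged at a visit. A *transfer* of amount $h$ along a link adds $h/\mu_k$ to the level of every child $k$. It subtracts $h/\mu_{\rm parent}$ from the level of the parent, if there is one.

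**Algorithm 1** Deferred solver. All levels and anchors start at 1, and the first-in first-out queue starts empty. The profile at time $t$ is $x(w(t))$.

1. **while** $t<T$ **do**
2. &emsp;**if** the queue is nonempty **then** remove its first history $z$ and *visit* it. Simultaneously for all $k\in K_z$, set
$$(w_k,\ v_{zk})\leftarrow\Big(w_k+\frac{v_{zk}-w_k-d_k}{\mu_k},\ w_k\Big).$$
3. &emsp;**else if** some anchor violates (4) at a link **then** transfer along that link, increasing the amount until some history is stale.
4. &emsp;**else** advance $t$, with $\mu_k\dot w_k=-\sum_zp_{zk}$, until some history is stale or due, or $t=T$.
5. &emsp;Append to the queue every stale or due history not already in it.

Time passes only in line 4, where every anchor is balanced and every $\|\delta_z\|_\infty\le\eta$. Lemma 3 then applies, and in particular

$$\sum_zP_z(v_z)\le2.\tag{7}$$

The analysis uses the following running quantities. Here $|\cdot|$ is the Euclidean norm, and values at a visit are taken just before it.

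- $E_k=\mu_kw_k+\sum_zv_{zk}$ is the slack of cell $k$, and $E_k^0$ is its initial value. Since $nm\le3N$, we have $2\sum_kE_k^0\le16D^4N\le C$.
- $R_k=\int\gamma_k(w)\,dt$ is the true regret, and $\hat R_k=\int\sum_zp_{zk}\,dt+\sum_{\rm visits}d_k$ is the regret charged.
- $U=\sum_{\rm visits}|\delta_z|^2$, and $\Theta$ is twice the largest level reached so far.
- The cost of deferring is
$$\mathrm{Loss}=\int\sum_{z,k}\frac{p_{zk}-\gamma_{zk}(w)}{w_k}\,dt+\sum_{\rm visits}\sum_k\Big(\frac{d_k}{w_k}+\frac{2d_k^2}{\mu_kw_k^2}\Big).$$

**Proposition 1 (What a settlement rule must do).** *Suppose the following hold throughout a run.*

*(a) If a stretch of consecutive visits touches cell $k$ at most $2N_k$ times, at levels within a factor $3/2$ of each other, then $\sum|d_k|/w_k\le\eta\mu_k/8$ over the stretch.*

*(b) $\hat R_k\ge R_k-E_k/2-E_k^0$ for every $k$.*

*(c) $\mathrm{Loss}\le U/6+C\log\Theta+C\ell$.*

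*Then $\|\delta_z\|_\infty\le2\eta$ and $\Theta\le e^\ell$ throughout, there are $O(D^2C\ell)$ transfers and visits to stale histories, and (1) holds at the end. The bounds on $\delta_z$, $\Theta$ and the counts hold on every initial part of the run on which (a)–(c) hold.*

The last sentence allows us to use these bounds inductively when checking the conditions.

The proof uses the potential $\sum_k\mu_k\log w_k+\sum_{z,k}\log v_{zk}$. True regret leaves it unchanged, by Lemma 2(i). Transfers raise it, and so does exchanging slack between a cell and a displaced anchor. Since levels are polynomially bounded, it can rise by only $O(C\ell)$ in all.

## 6 TWO SETTLEMENT RULES

Fix a history $z$, and write $v=v_z$ and $P=P_z(v)$.

### 6.1 THE EXACT RULE

Put $\kappa=D^6$. The provisional rate is

$$p_{zk}(t)=\gamma_{zk}(v)+\kappa P\,\big(w_k(t)-v_k\big),$$

and $z$ is due once the time $\Delta$ since its last visit satisfies $\kappa P\Delta=1/D$. At a visit, let $\bar w$ be the exact time average of the levels since the last one. The correction is

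$$d_k=\Delta\,\gamma_{zk}(\bar w)+8D^3v_kP\int\sum_{j\in K_z}\frac{(w_j-\bar w_j)^2}{v_j^2}\,dt-\int p_{zk}\,dt,\tag{8}$$

with integrals over the same period, and $d_k=0$ if $\Delta=0$. The first term is the true charge up to second order. The second term covers the remainder, and the third refunds the provisional charge.

Both devices of Anonymous (2026) are at work. The term in $\kappa$ discounts $w_k$ continuously, and the skipped discount is applied with one exponential. The integrals in (8) come from the growth of the running sums $\int w_k$ and $\int w_k^2$ since the history last read them.

**Theorem 1 (Deterministic solver).** *For every game as in Section 3, Algorithm 1 with the exact rule computes an $\varepsilon$-EFCE. It makes $O(D^{12}N\ell/\varepsilon)$ visits and runs in time $(N/\varepsilon)\cdot\mathrm{poly}(H,A,\ell)$. From its output the mediator samples each recommendation in time $\mathrm{poly}(H,A,\ell)$.*

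### 6.2 THE SAMPLED RULE

The provisional rate is $p_{zk}=\gamma_{zk}(v)$. The history is due when an exponential clock of rate $rP$ rings, where $r=D^5\ell/\sqrt m$. Put

$$g_k=\frac{\gamma_{zk}(w)-\gamma_{zk}(v)}{rP}$$

at a visit caused by the clock, and $g_k=0$ at any other visit. Each cell keeps a record $\zeta_k$, initially 1. The correction is

$$d_k=g_k+\frac{D^3\ell\,g_k^2}{\mu_kw_k}+\frac\eta D\,\mu_k\zeta_k\,\mathbb 1\{w_k>\zeta_k\},\tag{9}$$

and $\zeta_k$ is doubled whenever the indicator is 1. The first term makes the charge unbiased. The other two make it an overestimate, up to a constant, with high probability.

**Theorem 2 (Sampled solver).** *For every game as in Section 3, with probability at least $1-\beta$, Algorithm 1 with the sampled rule computes an $\varepsilon$-EFCE in time*

$$\Big(N+\frac{\sqrt{Nn}}{\varepsilon}\Big)\cdot\mathrm{poly}(H,A,\ell).$$

*Recommendations are sampled as in Theorem 1.*

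### 6.3 ZERO-SUM GAMES

Exploitability is half the sum of the two best-response values.

**Corollary 1 (Explicit Nash equilibrium).** *In a two-player zero-sum game as in Section 3, a behavioral profile of exploitability at most $\varepsilon$ can be written out deterministically in time $(N/\varepsilon)\cdot\mathrm{poly}(H,\log(N/\varepsilon))$. With probability at least $1-\beta$, it can be written out in time $(N+\sqrt{Nn}/\varepsilon)\cdot\mathrm{poly}(H,\log(N/(\varepsilon\beta)))$.*

The read-out applies the averaging recurrence of Anonymous (2026) to several polynomial weights at once. This allows the local strategies to vary between visits.

## 7 CONCLUSION

Regret updates can be deferred and settled later, as averages and discount factors can. For explicit games of polylogarithmic depth and action count, this yields an EFCE at rate $1/\varepsilon$ in time nearly linear in the tree, without randomness.

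The result is a complexity bound. The polynomial in $H$ and $A$ has high degree, we have not analysed finite precision, and we report no experiments. Two questions remain open: whether the bound of Theorem 2 can be attained deterministically, and whether the polynomial dependence on $A$ can be removed for EFCE.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. No code was run.

## A PROOFS

**Proof of Lemma 1.** All rates are positive, so each $\nu^c$ is unique and positive. Stationarity says

$$\Lambda_J\mathbb 1\{b=c\}+\sum_a\nu^c_a\,\rho_{(J,a)}\,q_{(J,a)}(b\mid J)=\nu^c_b\,\big(\Lambda_J+\rho_{(J,b)}\big).$$

At a first decision point this is (2). Elsewhere, multiplying by $e_c/\Lambda_J$ and summing over $c$ gives (2). Equation (2) at $J^\uparrow$ gives $\sum_ce_c=\Lambda_J\,x(J^\uparrow)$, so $\sum_bx(J,b)=x(J^\uparrow)$. □

**Proof of Lemma 2.** (i) For each player, the root cells contribute zero by (2) at $s_i(z)$. For each $s$ and $j$, the cells $(s,J_j,\cdot)$ contribute a multiple of $\rho_{(s,J_j,b_j)}-q_s(b_j\mid J_j)\sum_b\rho_{(s,J_j,b)}=0$.

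(ii) Put $y(s_0)=1$. Then

$$\sum_by(J_j,b)\big[\mathbb 1\{b=b_j\}-q_s(b_j\mid J_j)\big]=y(s_j)-y(s_{j-1})\,q_s(b_j\mid J_j).$$

Multiplied by $\prod_{l>j}q_s(b_l\mid J_l)$ and summed over $j$, this telescopes to $y(s_h)-q_s(s_h)$. Multiplying by $u_i(z)\pi_{-i}(z)x(s)$ and adding $\gamma_{z,s}$ gives the term of $z$ in $G_s$.

(iii) Remove $u_i(z)$ from either of the two terms of a line of (3) and sum over $z$. The result is at most the probability of a set of histories under some strategy of player $i$, hence at most 1. □

**Proof of Lemma 3.** *Smoothness.* Call a positive function $f$ of the levels *$L$-tame* if, for every $w>0$, the map $\xi\mapsto f(we^\xi)$ extends holomorphically to $\|\xi\|_\infty<1/L$ and equals $f(w)e^\omega$ there with $|\omega|\le L\|\xi\|_\infty$. Under products and quotients the constants add. A sum of $L$-tame functions is $L$-tame, because $\{e^\omega:|\omega|\le c\}$ is convex for $c\le1$.

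Each $\rho_k$ is 1-tame and each $q_s(b\mid J)$ is 2-tame, so the rates in Section 4.1 are 3-tame. By the Markov chain tree theorem, $\nu^c_b$ is proportional to the sum, over spanning trees directed toward $b$, of the product of the rates on the tree. It is therefore $6(A-1)$-tame.

By induction, $x(s)$ is $j(2H+6A)$-tame at own depth $j$. The own depths on a play sum to at most $H$. Hence $P_z$ is $(D/4)$-tame, and $\gamma_{zk}=u_i(z)(f^+-f^-)$, where the two terms $f^\pm$ of (3) are $(D/4)$-tame or zero. For complex $w$ with $\|w-v\|_v\le1/D$ we have $|\log(w_k/v_k)|\le2/D$. The moduli of these functions at $w$ are thus within a factor $e^{1/2}<2$ of their values at $v$. This proves $P\le2P_z(w)$.

*Size.* Evaluate everything at $v$. By (4), $\rho_s\le1+1/D$ and

$$\rho_{(s,J_j,b_j)}\le(1+1/D)^H\rho_s\,q_s(s_j).$$

Also $\rho_{(s,J_j,b)}\,q_s(b_j\mid J_j)\le\rho_{(s,J_j,b_j)}$ for every $b$. So every $\rho_kf^\pm$ is at most either $\rho_sP$ or $(1+1/D)^H\pi_{-i}(z)\,\rho_s\,x(s)\,q_s(s_h)$. By (2),

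$$\rho_s\,x(s)\,q_s(s_h)\le(1+1/D)\,H\,x(s_h).$$

Thus $f^\pm\le2Hv_kP$. It follows that $|\gamma_{zk}|\le8Hv_kP\le Dv_kP$ on the complex polydisc $\|w-v\|_v\le1/D$.

*Taylor bounds.* The function $\xi\mapsto\gamma_{zk}(w'+\xi(w-w'))$ obeys this bound for $|\xi|\le c$, where $c=1/(2D\|w-w'\|_v)\ge2$. By Cauchy's estimate its $j$-th Taylor coefficient is at most $Dv_kP\,c^{-j}$. Summing over $j\ge1$ gives (5), and summing over $j\ge2$ gives (6). □

**Proof of Proposition 1.** *Anchors stay close.* We use induction on steps. A history outside the queue has $\|\delta_z\|_\infty\le\eta$. Consider a history $z$ in the queue and $k\in K_z$. Since the queue is first-in first-out, at most $N_k+1\le2N_k$ visits touch $k$ while $z$ waits, counting the visit that made it stale, if any.

Each of these changes $w_k$ by a relative amount at most $3\eta/\mu_k+|d_k|/(\mu_kw_k)$. By (a) the amounts sum to at most $6\eta/D^3+\eta/8\le\eta/7$. So each entry of $\delta_z$ moves by at most $\eta/2$. Hence $\|\delta_z\|_\infty\le2\eta$ always, and a history queued as stale has $\|\delta_z\|_\infty\ge\eta/2$ at its visit.

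*The potential rises.* Let $\Phi=\sum_k\mu_k\log w_k+\sum_{z,k}\log v_{zk}$, which starts at 0. In line 4, Lemma 2(i) gives

$$\dot\Phi=-\sum_{z,k}\frac{p_{zk}-\gamma_{zk}(w)}{w_k}.$$

In line 3, some anchor violates (4), and the levels are within a factor $1\pm\eta$ of that anchor. Since $(1+1/D)(1-\eta)\ge1+\eta$, we have $\sum_{\rm child}\rho_k\ge\rho_{\rm parent}$ during the transfer, with $\rho_{\rm parent}=1$ for a root link. So $\Phi$ does not decrease, and along a root link it rises by at least the amount transferred. Let $Q$ be the total transferred along root links.

At a visit, fix $k\in K_z$ and put $y=v_{zk}/w_k-1$ and $f=y-d_k/w_k$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the change in $\Phi$ due to $k$ is

$$\mu_k\log\Big(1+\frac f{\mu_k}\Big)-\log(1+y)\ \ge\ \Big[y-\log(1+y)-\frac{2y^2}{\mu_k}\Big]-\frac{d_k}{w_k}-\frac{2d_k^2}{\mu_kw_k^2}.$$

The bracket is at least $\delta_{zk}^2/3$, because $y=-\delta_{zk}/(1+\delta_{zk})$ and $|\delta_{zk}|\le2\eta$. Altogether,

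$$\Phi\ge Q+U/3-\mathrm{Loss}.\tag{10}$$

*The potential is bounded.* Let $\mathrm{in}_k$ be the total transferred along the link of which $k$ is a child. Let $\mathrm{out}_k$ be the total along the links of which it is the parent. By construction $E_k=E_k^0+\mathrm{in}_k-\mathrm{out}_k-\hat R_k$, so (b) gives

$$R_k+E_k/2\le2E_k^0+\mathrm{in}_k-\mathrm{out}_k.\tag{11}$$

Sum (11) over the chain of at most $H+1$ cells from the root cell down to $k$. Each cell's $\mathrm{in}$ is at most its parent's $\mathrm{out}$, all slacks are positive, and $R_j\ge-2T$ by Lemma 2(iii). Therefore $w_k\le E_k\le2(Q+C+4HT)$, and $\Theta\le4(Q+5HT)$.

Anchors are past levels, so $\Phi\le C\log\Theta$. With (10) and (c),

$$Q+\frac U6\le2C\log\big(4(Q+5HT)\big)+C\ell\le2C\log(20HT)+\frac{2CQ}{5HT}+C\ell\le3C\ell+\frac Q2.$$

So $Q\le6C\ell\le T$, $U\le18C\ell$, and $\Theta\le24HT\le e^\ell$.

*Conclusions.* A visit to a stale history adds at least $\eta^2/4$ to $U$, and every transfer is followed by such a visit. This gives the count.

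Next sum (11) over $K(s,y)$. Every link whose parent lies in this set has exactly one child in it, and every non-root cell of the set has its parent in it. The transfers therefore cancel, except for $\mathrm{in}_s$. By Lemma 2(ii), $\int G_s(y;x^t)\,dt$ is at most $\mathrm{in}_s$ plus twice the initial slack of the cells owned by $s$. This bound is nonnegative and independent of $y$. Summing over $s$ gives $\mathrm{Reg}\le Q+C\le7C\ell\le\varepsilon T$. □

**Cost of a step.** Under either rule, between two steps that touch it, a level solves $\dot w_k=c_0-c_1w_k$ with constants $c_0$ and $c_1\ge0$. The cell stores these constants, the time it was last touched, and the values of $w_k$, $\int w_k$ and $\int w_k^2$ at that time. All three have closed forms at later times. A visit replaces one summand in each constant, and the history stores the two integrals it has just read.

Each cell keeps the anchors of its unqueued histories in a search tree. Its level is monotone between touches, so the extreme anchors determine in closed form when a history next becomes stale. They also determine where a transfer ends. One heap holds these times and the due times. Whether an anchor is balanced is checked when it is written.

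Each step thus takes amortized time $\mathrm{poly}(D)\log N$, and initialization takes $N$ times that. Line 4 runs at most once per visit, plus once at the end.

The output is each cell's list of closed-form pieces. Given $t$ and $J$, binary search recovers the at most $D$ levels that determine $x^t(J,\cdot)$. The mediator recommends $b$ with probability proportional to $x^t(J,b)$.

**Proof of Theorem 1.** Fix $z$ and a period of length $\Delta>0$ that starts at a visit to $z$, or at time 0, and ends at or before its next visit. Write $\delta=\delta_z(t)$ and $W=\int|\delta|^2dt$. During the period $|\delta|\le\eta\sqrt D$, and $\kappa P\Delta\le1/D$. By (5),

$$a_k:=\gamma_{zk}(w)-p_{zk}=v_kP\,(\alpha_k-\kappa\delta_k),\qquad|\alpha|\le4D^{5/2}|\delta|\le D^3|\delta|.$$

Apply (6) with $w'=\bar w$. The linear term integrates to zero, and the variance integral in (8) is at most $W$. Hence

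$$d_k=\int a_k\,dt+o_k,\qquad0\le o_k\le16D^3v_kPW.\tag{12}$$

Dividing entrywise by $v$, we get $|o/v|\le16D^{7/2}PW\le D^3P\int|\delta|\,dt$, and so

$$\int|a/v|\,dt+|o/v|\le2\kappa P\int|\delta|\,dt\le\eta.\tag{13}$$

*Condition (a).* By (13), $|d_k|\le\eta v_k\le2\eta w_k$. The sum over a stretch is at most $4\eta N_k\le\eta\mu_k/8$.

*Condition (b).* By (12), a completed period overcharges. By (13), an open period undercharges by at most $\eta v_{zk}$. So $\hat R_k\ge R_k-\eta E_k$.

*Condition (c).* By (13), an open period contributes at most $2\eta\sqrt D\le1$ to Loss. For a completed period, let $w^+$ and $\delta^+$ be the values at the closing visit. Its contribution is

$$\int\sum_ka_k\Big(\frac1{w_k^+}-\frac1{w_k}\Big)dt+\sum_k\frac{o_k}{w_k^+}+\sum_k\frac{2d_k^2}{\mu_k(w_k^+)^2}.\tag{14}$$

We have $1/w_k^+-1/w_k=c_k(\delta_k-\delta_k^+)/v_k$ with $c_k\in[1/2,2]$. The integrand is therefore at most

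$$P\Big[2D^3|\delta|\big(|\delta|+|\delta^+|\big)-\frac\kappa2|\delta|^2+2\kappa|\delta||\delta^+|\Big]\le P\Big[\Big(2D^3-\frac\kappa4\Big)|\delta|^2+9\kappa|\delta^+|^2\Big].$$

By (12), the second term of (14) is at most $32D^4PW$. By (13) and Cauchy–Schwarz, $|d/v|^2\le4\kappa^2P^2\Delta W\le4\kappa PW/D$, so the third term is at most $32D^2PW$.

The total coefficient of $PW$ is $2D^3+32D^4+32D^2-D^6/4<0$. Thus (14) is at most $(9/D)|\delta^+|^2\le|\delta^+|^2/6$. Summing over periods gives $\mathrm{Loss}\le U/6+N$.

Proposition 1 now gives (1) and bounds the transfers and the visits to stale histories. Every other visit closes a period with $P\Delta=D^{-7}$. By (7) there are at most $2D^7T=O(D^{12}N\ell/\varepsilon)$ of those. □

**Proof of Theorem 2.** Stop the algorithm if it exceeds the claimed number of steps, so that the process is finite.

We use one martingale inequality. Let $X$ be a compensated sum of predictable jumps $\xi$ made at clock rings, with $|\xi|\le1/2$. Its stochastic exponential $e^{X-\sum\xi}\prod(1+\xi)$ is a nonnegative local martingale starting at 1, and it is at least $\exp(X-\sum\xi^2)$. By Ville's maximal inequality, with probability at least $1-e^{-\ell}$,

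$$X\le\sum\xi^2+\ell\quad\text{at all times.}\tag{15}$$

Put $\theta=D^3\ell$. At a ring the anchor is balanced and $\|\delta_z\|_\infty\le\eta$, so (5) gives

$$\frac{|g_k|}{w_k}\le\frac{\sqrt m\,\|\delta_z\|_\infty}{D^2\ell},\qquad\frac{\theta|g_k|}{\mu_kw_k}\le\frac12.\tag{16}$$

The first two terms of (9) therefore total at most $2|g_k|$ in absolute value. By induction every anchor of $k$ is at most $\zeta_k$, so $w_k\le(1+2\eta)\zeta_k$.

*Condition (a).* Almost surely, a stretch of consecutive visits contains at most one ring. Two doublings of $\zeta_k$ require levels more than a factor $3/2$ apart. A ring and a doubling each contribute at most $\eta\mu_k/D$ to the sum.

*Condition (b).* Let

$$M_k=\sum g_k-\int\sum_z\big(\gamma_{zk}(w)-\gamma_{zk}(v_z)\big)\,dt,$$

which is a compensated sum. Then $\hat R_k-R_k$ equals $M_k$ plus the accumulated second and third terms of (9).

Let $M_k^j$ be the part of $M_k$ accrued while $\zeta_k=2^j$, taking the value of $\zeta_k$ before each visit. In that period $w_k\le2^{j+1}$. By (16), inequality (15) applies to $-\theta M_k^j/(\mu_k2^{j+1})$ and gives

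$$-M_k^j\le\sum\frac{\theta g_k^2}{\mu_kw_k}+\frac{\mu_k2^{j+1}}{D^3},$$

with the sum taken over that period. Require this for all $k$ and all $j\le2\ell$. No larger $j$ occurs, because inductively $\zeta_k\le\Theta\le e^\ell$.

Summed over $j$, the last terms total at most $4\mu_k\zeta_k/D^3\le(\eta/D)\mu_k\zeta_k$. The third terms of (9) total $(\eta/D)\mu_k(\zeta_k-1)$. Hence $\hat R_k-R_k\ge-(\eta/D)\mu_k\ge-E_k^0$.

*Condition (c).* The integral in Loss together with the terms $g_k/w_k$ is a compensated sum $X$. By (16) its jumps are at most $\sqrt m\,\|\delta_z\|_\infty/D$ in absolute value. Applying (15) to $X/m$ gives

$$X\le U/D^2+m\ell\le U/D^2+C\ell.$$

Bound $2d_k^2$ by $16g_k^2$ plus four times the square of the third term of (9). By (16), the terms quadratic in $g$ at one visit total at most

$$(\theta+16)\sum_k\frac{g_k^2}{\mu_kw_k^2}\le\frac{2|\delta_z|^2}{D^3}.$$

A doubling contributes at most $(\eta/D+4\eta^2/D^2)\mu_k\le\mu_k/2$, and each record doubles at most $\log_2\Theta$ times. Doublings therefore contribute at most $C\log\Theta$. This proves (c).

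*Running time.* By (7), the number of rings is dominated by a Poisson variable of mean $2rT$. Except with probability $e^{-\ell}$, it is at most

$$4rT\le32D^{10}\ell^2\sqrt{Nn}/\varepsilon.$$

Proposition 1 bounds the other visits and the transfers by $O(D^7N\ell)$ and gives (1). The total failure probability is at most $(Dn(2\ell+1)+2)e^{-\ell}\le\beta$. □

**Proof of Corollary 1.** Replace each decision by a balanced tree of private binary decisions. This preserves the strategies and $N$, at most doubles $n$, and multiplies $H$ by at most $\lceil\log_2A\rceil$. So we may assume $A=2$.

*The run.* Give each player a single trigger $\emptyset$, with $x(\emptyset)=1$ and continuations covering the player's whole tree, and play $x=q_\emptyset$. Its root cell has zero gain and is the parent of one link per first decision point. The other gains are given by the second line of (3).

Equation (2) now holds trivially. The proofs of Lemmas 2 and 3, Proposition 1 and both theorems apply as written, with $G_\emptyset(y;x)=u_i(y,x_{-i})-u_i(x)$. Then (1) bounds the sum of the two external regrets. So $\bar x=\frac1T\int x^t\,dt$ has exploitability at most $\varepsilon/2$.

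*Polynomial pieces.* For each information set $J$, cut $[0,T]$ at the steps that touch its cells. Each step adds at most $H$ pieces in all. On a piece $[t_0,t_0+\Delta]$, a level equals $w_k(t_0)+c\,\phi(t-t_0)$, where $\phi(t)=t$ or $\phi(t)=(1-e^{-\lambda t})/\lambda$. In the second case,

$$\lambda\Delta=\sum_{z:\,k\in K_z}\frac{\kappa P_z(v_z)\Delta}{\mu_k}\le\frac1D.$$

Both endpoints lie within a factor $1\pm\eta$ of one anchor, so $|c\,\phi(\Delta)|\le3\eta\,w_k(t_0)$. For complex $t$ with $|t-t_0|\le2\Delta$, the level therefore differs from $w_k(t_0)$ by at most $9\eta\,w_k(t_0)$. The action probabilities at $J$ are holomorphic and bounded by 2 on that disc.

Replace them on the piece by their Taylor polynomials of degree $g$, with error at most $2^{1-g}$. For $2^g\ge2H$, the resulting products $\tilde x^t(s)$ are within $\epsilon'=4H2^{-g}$ of $x^t(s)$.

*Read-out.* For $s$ at own depth $h$, keep the moments $S_j(s)=\int t^j\,\tilde x^t(s)\,dt$ for $j\le g(H-h)$. For the empty sequence they have closed forms. On any interval where the polynomial for $(J,b)$ is $\sum_lc_lt^l$,

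$$\text{growth of }S_j(J,b)=\sum_lc_l\cdot\big(\text{growth of }S_{j+l}(J^\uparrow)\big).$$

Process the ends of the pieces in time order. At each, bring the information sets on the path to $J$ up to date from the top down, each one remembering the predecessor's moments that it last read. This costs $\mathrm{poly}(H,g)$ per piece, and it yields $S_0(s)/T$ within $\epsilon'$ of $\bar x(s)$ for every $s$.

Play $b$ at $J$ with probability proportional to $S_0(J,b)/T+2\epsilon'$. These weights are positive and within $3\epsilon'$ of $\bar x(J,b)$. So the $L_1$ error at $J$, multiplied by $\bar x(J^\uparrow)$, is at most $12\epsilon'$. Telescoping along a sequence, the resulting plan is within $12H\epsilon'$ of $\bar x$ in every entry. Its payoff against any opponent changes by at most $12NH\epsilon'$, which is at most $\varepsilon/2$ for a suitable $g=O(\log(NH/\varepsilon))$. □
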